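# The complexity of recognizing up- and down-lifted facets of the knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen and Zemel showed that the facets obtained from minimal covers by sequential up-lifting can be recognized in $O(n^2)$ time, with neither the cover nor the lifting order given. We ask the same question when variables may also be fixed at one and down-lifted. If either the set of down-lifted variables or the order of the variables is given, recognition takes $O(n^2+nb_0)$ time, where $b_0$ is the right-hand side of the inequality in integer form. If neither is given, it is strongly NP-complete for every fixed number $r\ge2$ of alternating up- and down-lifting phases, and strongly NP-hard when the number of phases is unrestricted. Both hardness results hold even if the cover is given and the inequality is known to be a facet. Thus, for small data, it is easy to decide whether an inequality is a facet, but hard to decide whether sequential lifting can produce it.

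*Keywords.* Knapsack polytope, facets, sequential lifting, down-lifting, strong NP-completeness.

## 1. Introduction

Lifted cover inequalities are among the most widely used cutting planes in 0-1 programming. In their simplest form, one takes a minimal cover of a knapsack constraint, fixes all other variables at zero, and brings these variables into the inequality one at a time [2,15,16]. This is called up-lifting. In the general form some variables are initially fixed at one, and are brought in by down-lifting [14,16]. The procedure of Gu, Nemhauser and Savelsbergh [10], for example, has three phases: up, down, and up again.

The facets obtained by up-lifting alone are easy to identify. Balas and Zemel [3] proved that they are exactly the facets with integer coefficients that reduce to a minimal cover inequality when the other variables are set to zero. Zemel [17] recognized them in polynomial time without knowing the lifting order. Hartvigsen and Zemel [12] dispensed with the cover as well. Hence a complete derivation of such a facet can be recovered from the facet in $O(n^2)$ time.

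Later work has dealt with related tasks. Separating lifted cover inequalities is NP-hard [11]. Chen and Dai [6] proved that, with down-lifting, it is NP-hard to compute the inequality resulting from a prescribed derivation. Chen and Zhu [5] proved that recognizing arbitrary knapsack facets is $D^p$-complete, as conjectured in [12], and gave a polynomial algorithm for inequalities with a fixed number of distinct coefficients. The hardness results of [5,6,12] depend on large numbers. All the problems concerned can be solved by dynamic programming when the data are polynomially bounded.

In this paper we ask whether a derivation can still be recovered when down-lifting is allowed. To our knowledge this has not been studied. A derivation now has three ingredients: the cover, the order, and the set of variables fixed at one. We find that, for small coefficients, either of the last two is enough to recover the others. The cover is not enough. Given only the cover, the problem is NP-hard for polynomially bounded data, where validity, facet recognition and every lifting step are all polynomial. This happens as soon as one down-lifting phase follows the up-lifting phase, so the class treated in [12] is the only tractable level of the hierarchy by phases unless P = NP.

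It also follows that the integrality criterion of [3] has no efficient counterpart. Unless NP = co-NP, the failure of a facet to be a sequentially lifted cover inequality has no polynomially checkable certificate, even for small data.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be a set of *items*, and write $a(Y)=\sum_{j\in Y}a_j$, and likewise for other vectors. The knapsack polytope $P$ is the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where the data are integers with $0<a_j\le a_0<a(N)$. The inequality to be recognized is

$$\sum_{j\in N}b_jx_j\le b_0, \tag{2}$$

scaled so that its data are nonnegative integers with no common divisor, and $b_0>0$. Running times count arithmetic operations.

A set $Y\subseteq N$ is *feasible* if $a(Y)\le a_0$. It is *tight* if it is feasible and $b(Y)=b_0$. Inequality (2) is *valid* if $b(Y)\le b_0$ for all feasible $Y$. This can be tested in $O(nb_0)$ time by dynamic programming. A valid inequality is a *facet* if there are $n$ tight sets with affinely independent incidence vectors. We write $\triangle$ for symmetric difference.

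We use sequential lifting as defined in [6,14]. A *scheme* is a triple $(S,D,\pi)$, where $S$ and $D$ are disjoint subsets of $N$, $s=|S|\ge2$, $\pi$ is an ordering of $N\setminus S$, and $S$ is a minimal cover for the capacity $a_0-a(D)$. The last condition means that $D\cup S$ is infeasible and $D\cup S\setminus\{i\}$ is feasible for each $i\in S$. Put $U=N\setminus(S\cup D)$.

Starting from $\sum_{i\in S}x_i\le s-1$, the remaining items are treated in the order $\pi$. Let $W$ consist of $S$ and the items treated so far, and let $\sum_{i\in W}c_ix_i\le\gamma$ be the current inequality. Put

$$\alpha(W)=a_0-a(D\setminus W),\qquad \varphi(t)=\max\{c(Y):Y\subseteq W,\ a(Y)\le t\}.$$

The next item $j$ is treated as follows.

- *Up-lifting* ($j\in U$). Set $c_j=\gamma-\varphi(\alpha(W)-a_j)$. If $a_j>\alpha(W)$, the step is undefined and the scheme produces nothing.
- *Down-lifting* ($j\in D$). Set $c_j=\varphi(\alpha(W)+a_j)-\gamma$, and increase $\gamma$ by $c_j$.

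The current inequality always has nonnegative integer coefficients and is a facet for the knapsack with items $W$ and capacity $\alpha(W)$ [14]. The final inequality is said to be *produced* by the scheme.

A scheme has $r$ *phases* if $\pi$ is a concatenation of $r$ possibly empty blocks, the odd-numbered ones in $U$ and the even-numbered ones in $D$. Let FS be the class of facets produced by schemes, and $\mathrm{FS}_r$ the class produced by schemes with $r$ phases. Thus $\mathrm{FS}_1$ is the class FLI of [12]. We study four problems:

- $R1$: Given $D$, is (2) produced by a scheme with this set $D$?
- $R2$: Given an ordering of $N$, is (2) produced by a scheme in which $S$ is an initial segment of this ordering and $\pi$ is the remainder?
- $R3(r)$: Is (2) in $\mathrm{FS}_r$?
- $R4$: Is (2) in FS?

Table 1 lists the main results.

**Table 1**

| Problem | Complexity | Reference |
|---|---|---|
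| $R3(1)$ | $O(n^2)$ | [12] |
| $R1$ | $O(n^2+nb_0)$ | Theorem 3.2 |
| $R2$ | $O(nb_0)$ | Theorem 3.2 |
| $R4$, with $K$ distinct coefficients | $n^{O(K)}$ | Theorem 3.4 |
| $R3(r)$, fixed $r\ge2$ | strongly NP-complete | Theorem 4.3 |
| $R4$, with $b_0$ in unary | strongly NP-complete | Theorem 5.4 |

All our arguments use the following restatement of lifting in terms of tight sets.

**Lemma 2.1.** *Let* (2) *be valid. Let $S,D\subseteq N$ be disjoint with $|S|\ge2$, and let $\pi$ order $N\setminus S$. Then $(S,D,\pi)$ is a scheme producing* (2) *iff the following hold.*

(A) *For each $i\in S$, $b_i=1$ and $D\cup S\setminus\{i\}$ is tight.*

(B) *Each $j\notin S$ has a* witness*: a tight set $Y$ such that $j\in Y\triangle D$, and every other element of $Y\triangle D$ lies in $S$ or precedes $j$.*

**Proof.** A scheme producing (2) has $b_0=s-1+b(D)$ and satisfies (A). Conversely, (A) implies this equation. The set $D\cup S$ then violates (2), so it is infeasible and the triple is a scheme. We may therefore assume (A).

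Suppose the procedure has reached $W$ with $c_i=b_i$ for all $i\in W$. Then $\gamma=b_0-b(D\setminus W)$. Let $j$ be the next item, and consider the feasible sets $Y$ with $j\in Y\triangle D\subseteq W\cup\{j\}$. Such sets exist iff the step is defined. The maximum of $b(Y)$ over them is $b_0+b_j-c_j$ if $j\in U$, and $b_0-b_j+c_j$ if $j\in D$. So $c_j=b_j$ iff this maximum equals $b_0$. By validity, this holds iff one of these sets is tight. □

Note that different items cannot have the same witness.

**Example 2.2.** Let both (1) and (2) be

$$x_1+x_2+2x_3+2x_4+3x_5\le4.$$

The tight sets are $\{1,5\}$, $\{2,5\}$, $\{3,4\}$, $\{1,2,3\}$ and $\{1,2,4\}$. Their incidence vectors are independent, so (2) is a facet. It is an integral lifting of the cover inequality $x_1+x_2\le1$, obtained by fixing $x_5=1$ and $x_3=x_4=0$. Condition (A) forces $S=\{1,2\}$ and $D=\{5\}$. No tight set differs from $D$ in exactly one item outside $S$, so the first item of $\pi$ has no witness. Hence this facet is not in FS.

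We shall need two further facts.

**Lemma 2.3.** (i) *If* (2) *is in $\mathrm{FS}_r$, then $b_0\le n^{r+1}$.*

(ii) *Whether* (2) *is a facet can be decided in time polynomial in $n$, $a_0$ and $b_0$.*

**Proof.** (i) Each item of $W$ fits into the capacity $\alpha(W)$, so each current coefficient is at most $\gamma$. Initially $\gamma<n$, and up-lifting leaves $\gamma$ unchanged. During a down-lifting phase, $c(W)-\gamma$ is constant and bounds every new coefficient. At the start of the phase it is at most $(n-1)\gamma$. Each of the $\lfloor r/2\rfloor$ such phases therefore multiplies $\gamma$ by at most $n^2$.

(ii) First test validity. Dynamic programming over the pairs $(a(Y),b(Y))$ optimizes any linear function over the tight sets. Given such a routine, the dimension of their convex hull can be computed in polynomial time by the method of [8]. □

## 3. Recognizing lifted facets when part of the scheme is given

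We first show that the cover need not be specified once $D$ is known. The choice of the lightest items is the one used in [12, Lemma 3.1] for $D=\emptyset$.

**Lemma 3.1.** *Let $(S,D,\pi)$ produce* (2) *in $r$ phases. Let $S^*$ consist of the $s=b_0-b(D)+1$ lightest items of $\{j\notin D:b_j=1\}$, with ties broken arbitrarily. Then some scheme $(S^*,D,\pi^*)$ produces* (2) *in $r$ phases.*

**Proof.** The $s-1$ heaviest items of $S^*$ weigh no more than the $s-1$ heaviest items of $S$, so (A) holds for $S^*$. Let $\pi^*$ list $S\setminus S^*$ first, followed by $\pi$ with the items of $S^*$ deleted. A witness for $i\in S\setminus S^*$ consists of $D$, the item $i$, and the $s-2$ lightest items of $S^*$. This set is feasible because it weighs no more than $D\cup S\setminus\{i'\}$, for any $i'\in S\setminus\{i\}$. All other items keep their witnesses. □

**Theorem 3.2.** (i) *$R1$ can be solved in $O(n^2+nb_0)$ time. Within this time one also finds a scheme with the fewest phases for the given $D$, if any exists.*

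(ii) *$R2$ can be solved in $O(nb_0)$ time.*

**Proof.** In both cases we first test validity. As in [17], let $A_W(z)$ be the least weight of a set $Y\subseteq W$ with $b(Y)=z$, and $\infty$ if there is none. The table of these values for $0\le z\le b_0$ is updated in $O(b_0)$ time when an item joins $W$. Put $\beta(W)=b_0-b(D\setminus W)$.

(i) Form $S^*$, and reject if it does not exist, has fewer than two items, or violates (A). Call $j\notin W$ *ready* if some tight set $Y$ satisfies $j\in Y\triangle D\subseteq W\cup\{j\}$. This is equivalent to

$$A_W(\beta(W)-b_j)+a_j\le\alpha(W)\quad\text{if }j\notin D,$$

$$A_W(\beta(W)+b_j)-a_j\le\alpha(W)\quad\text{if }j\in D.$$

A ready item stays ready as other items join $W$. Start with $W=S^*$. Add ready items outside $D$ for as long as possible, then ready items of $D$, and continue alternately until no item is ready.

By induction, after $t$ phases $W$ contains every item treated in the first $t$ phases of any scheme $(S^*,D,\pi)$ producing (2). Correctness now follows from Lemmas 2.1 and 3.1. There are $O(n)$ table updates and $O(n)$ searches for a ready item, and each search takes $O(n)$ time.

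(ii) Let the ordering be $1,\dots,n$. Put $W_t=\{1,\dots,t\}$ and compute all the tables $A_t=A_{W_t}$. We assign the items to $U$ or $D$ in the order $n,n-1,\dots$. When all items after $t$ are assigned, the *state* is $(\beta,\alpha)=(\beta(W_t),\alpha(W_t))$. The initial state is $(b_0,a_0)$. By Lemma 2.1 there are three possible moves.

- Put $t$ in $U$, keeping the state. This is allowed iff $A_{t-1}(\beta-b_t)+a_t\le\alpha$.
- Put $t$ in $D$, passing to $(\beta-b_t,\alpha-a_t)$. This is allowed iff $b_t\le\beta$ and $A_{t-1}(\beta)\le\alpha$.
- Accept with $S=W_t$. This is allowed iff $t\ge2$, $b_1=\dots=b_t=1$, $\beta=t-1$ and $a(W_t)-\min_{i\le t}a_i\le\alpha$.

An allowed move remains allowed if $\alpha$ is increased. It is therefore enough to keep the largest attainable $\alpha$ for each pair $(t,\beta)$. □

**Corollary 3.3.** *For fixed $r$, problem $R3(r)$ is in* NP*, and its version with the added requirement $|D|\le k$ can be solved in $n^{k+O(1)}$ time. Problem $R4$ is in* NP *when $b_0$ is written in unary.*

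**Proof.** Guess or enumerate $D$, and apply Theorem 3.2(i). For $R3(r)$, Lemma 2.3(i) allows us to reject at once if $b_0>n^{r+1}$. □

The set $D$ can also be found when there are few distinct coefficients, whatever their size. The next result is the analogue for FS of the facet test of [5].

**Theorem 3.4.** *If $b_1,\dots,b_n$ take $K$ distinct values, then $R4$ can be solved in $n^{O(K)}$ time.*

**Proof.** Let $(S,D,\pi)$ produce (2). We may assume $|S|=2$. Indeed, all but two items of $S$ can be moved into $D$ and lifted first, with the sets in (A) as their witnesses. Fix $u\in S$.

Sort each class of items with a common coefficient by weight. Suppose that $i\in U$ comes before $j\in D$ in one class, and let $D'=D\triangle\{i,j\}$. Condition (A) holds for $D'$. Let $h$ be the earlier of $i,j$ in $\pi$, and $h'$ the other. Move $h'$ to the position immediately before $h$. Then (B) holds for $D'$:

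- An item preceding both $i$ and $j$, with old witness $Y$, has the witness $Y\triangle\{i,j\}$.
- The old witness of $h$ is a witness for $h'$.
- The set $D\cup\{u\}$ is a witness for $h$.
- Later items keep their witnesses.

Repeating this exchange, we may assume that $D$ is an initial segment of each class once $S$ is deleted. This leaves at most $n^2(n+1)^K$ candidates for $D$. Since $b(Y)$ takes at most $(n+1)^K$ values, the validity test and the algorithm for $R1$ run in $n^{O(K)}$ time if only finite table entries are stored. □

## 4. Recognizing facets lifted in a fixed number of phases

We now show that $D$ is hard to find in general. In a two-phase scheme, an item placed in $D$ cannot be used to help lift the items of $U$. We use this to encode Independent Set [9]. Graphs have been encoded by sums of small integers before, for instance for bilevel knapsack problems [4].

**Lemma 4.1.** *Given a graph and an integer $k$, one can construct in polynomial time a knapsack* (1) *and a valid inequality* (2)*, with data polynomially bounded in $n$, such that* (2) *is in $\mathrm{FS}_2$ iff the graph has an independent set of size $k$. In that case one may take $S=\{j:b_j=1\}$ and $|D|=k+1$.*

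**Proof.** Let the vertices be $1,\dots,\nu$ and the edges $1,\dots,m$, where $\nu\ge2$, $m\ge1$ and $1\le k\le\nu$. Put $M=\nu^2$ and $B=(2k+3)M$. We begin with

- a *vertex item* with coefficient $M+v$, for each vertex $v$;
- an *adjusting item* with coefficient $(k+3)M-t$, for each $t=1,\dots,M$.

Let $H$ be one more than the sum of these coefficients, so that $H>B$. Put $L=(2m+2)H$, $\tau_0=0$, and $\tau_e=(m+1+e)H$ for $e=1,\dots,m$. We add

- an *incidence item* $(e,v)$ with coefficient $\tau_e-M-v$, for each edge $e$ and each end $v$ of $e$;
- a *test item* $p_e$ with coefficient $L-\tau_e$, for each $e=0,\dots,m$;
- $L+1$ *unit items* with coefficient 1.

Call the vertex, adjusting and incidence items *plain*. Let $w_j$ be 0 for plain items, 1 for unit items and $L$ for test items. Set

$$b_0=L+B,\qquad a_j=(L+1)b_j+w_j,\qquad a_0=(L+1)b_0+L.$$

Then (2) is valid, and $Y$ is tight iff $b(Y)=b_0$ and $w(Y)\le L$. In particular, if a tight set contains a test item, then all its other items are plain.

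We claim that for $e\ge1$ and any set $Z$ of plain items,

$$b(Z)=\tau_e\quad\text{iff}\quad Z=\{v,(e,v)\}\text{ for an end }v\text{ of }e. \tag{3}$$

Suppose $b(Z)=\tau_e$. Without an incidence item the sum is less than $H$, and with two it exceeds $L$. So $Z$ contains exactly one, say $(f,v)$. Then $|b(Z)-\tau_f|<H$, which gives $f=e$. The other coefficients in $Z$ add up to $M+v\le2M$. An adjusting item, or two vertex items, would exceed $2M$. This proves (3).

Let $I$ be an independent set of size $k$. Let $D$ consist of $I$ and the adjusting item with $t=\sum_{v\in I}v$, and let $S$ be the set of unit items. Then $b(D)=B$ and (A) holds. We lift in the following order.

1. Each plain item $j\notin D$. Its witness is $D\cup\{j\}$ together with $L-b_j$ unit items.
2. The test items. The witness of $p_0$ is $D\cup\{p_0\}$. For $e\ge1$, the witness of $p_e$ is $D\cup\{p_e,v,(e,v)\}$, where $v$ is an end of $e$ outside $I$.
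3. Each $j\in D$. Take any incidence item $h$, so that $b_j<b_h\le L$. The witness is $(D\setminus\{j\})\cup\{h\}$ together with $L+b_j-b_h$ unit items.

This scheme has two phases.

Conversely, let a two-phase scheme $(S,D,\pi)$ produce (2). The sets in (A) contain unit items, so $D$ contains no test item. All test items are therefore lifted in the first phase, and their witnesses contain $D$.

The witness of $p_0$ gives $b(D)\le B$. On the other hand $b(D)=b_0-s+1\ge B$, since $s\le L+1$. Thus $b(D)=B$, and $S$ contains all the unit items. It follows that $D$ consists of vertex items and at most one adjusting item. The vertex items contribute more than $kM$, and $(k-1)(M+\nu)\le kM$, so there are at least $k$ of them.

Finally, the witness of $p_e$ has the form $D\cup\{p_e\}\cup Z$, where $Z$ is plain, disjoint from $D$, and $b(Z)=\tau_e$. By (3), every edge has an end outside $D$. The vertices in $D$ are therefore independent. □

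An extra phase could be used to evade this construction. To prevent this, we append items that use up the extra phases. The step for odd $t$ below comes from [12, Lemma 4.1]. Alternating the two steps is the mechanism of Gu's example with Fibonacci coefficients, described in [6].

**Lemma 4.2.** *Fix $r\ge2$. Let* (2) *be valid, with all $b_j\ge1$ and $2\le b_0\le b(N)-2$. One can add $r-1$ items, each with coefficient at least 2, so that the new inequality is in $\mathrm{FS}_r$ iff* (2) *is in $\mathrm{FS}_2$. The new data are $O(a(N)+b(N))$. A two-phase scheme for* (2) *extends to an $r$-phase scheme with the same $S$ and with $\lfloor r/2\rfloor$ more items in $D$.*

**Proof.** We add items $z_2,\dots,z_r$ in turn. Let $N^t=N\cup\{z_2,\dots,z_t\}$, with $N^1=N$, and let $a_0,b_0$ denote the current right-hand sides.

If $t$ is odd, give $z_t$ weight $a_0$ and coefficient $b_0$. The tight sets are now the previous ones and $\{z_t\}$.

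If $t$ is even, give $z_t$ weight $a(N^{t-1})-a_0$ and coefficient $b(N^{t-1})-b_0$. Change the right-hand sides to $a(N^{t-1})$ and $b(N^{t-1})$. The tight sets are now the previous ones with $z_t$ added, and $N^{t-1}$.

Both steps preserve the hypotheses. Let $Z_t=\{z_u:t<u\le r,\ u\text{ even}\}$. The final inequality has the *ordinary* tight sets $Y\cup Z_1$, where $Y$ is tight for (2), and for $t=2,\dots,r$ the tight set

$$E_t=\begin{cases}\{z_t\}\cup Z_t,&t\text{ odd},\\ N^{t-1}\cup Z_t,&t\text{ even}.\end{cases}$$

Given a two-phase scheme for (2), add $Z_1$ to $D$ and append $z_2,\dots,z_r$ to $\pi$. Then $E_t$ is a witness for $z_t$, and we obtain an $r$-phase scheme.

Conversely, let an $r$-phase scheme $(S,D,\pi)$ produce the new inequality. Then $S\subseteq N$. Among the new items, the last one on which $E_t$ differs from $Z_1$ is $z_t$. Hence no other tight set agrees with $E_t$ on all new items. The sets in (A) do agree on the new items, and there are at least two of them. They are therefore ordinary, and $D\setminus N=Z_1$.

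A witness for $z_t$ must now be some $E_u$ with $u\ge t$. Since witnesses are distinct, downward induction shows that it is $E_t$. All items of $N\setminus S$ then have ordinary witnesses.

For $t\ge3$ we have $z_{t-1}\in E_t\triangle D$. Thus $z_{t-1}$ precedes $z_t$, and it is lifted in the opposite direction. As there are only $r$ phases, $z_2$ lies in phase 2. Moreover $U\cap N\subseteq E_2\triangle D$, so all of $U\cap N$ precedes $z_2$ and lies in phase 1. Deleting the new items leaves a two-phase scheme for (2). □

**Theorem 4.3.** *For every fixed $r\ge2$, problem $R3(r)$ is strongly* NP*-complete. This holds even if* (2) *is known to be a facet, and even if the cover $S$ is prescribed.*

**Proof.** Membership in NP is Corollary 3.3, and hardness follows from Lemmas 4.1 and 4.2. In affirmative instances $S=\{j:b_j=1\}$ can be used, so prescribing this cover does not change the answer. By Lemma 2.3(ii), the reduction can test whether its output is a facet. If it is not, the answer is negative, and we output Example 2.2 instead. □

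The affirmative instances have schemes with $|D|=k+1+\lfloor r/2\rfloor$. Independent Set is W[1]-hard, and has no $f(k)n^{o(k)}$ algorithm under the Exponential Time Hypothesis [7]. Both statements therefore hold for $R3(r)$ with the requirement $|D|\le k$, for each fixed $r\ge2$. Under that hypothesis, the exponent in Corollary 3.3 is optimal up to a constant factor.

## 5. Recognizing facets lifted in an arbitrary order

The construction of Section 4 depends on the limit on the number of phases. Without this limit we need items that stay unliftable until a combinatorial problem has been solved, in whatever order the other items are treated. The difficulty is that a large collection of small integers satisfies many linear relations, and each relation may supply an unintended witness. We use the weights to limit the length of the relevant relations, and then choose the coefficients so that all short relations can be accounted for.

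We reduce from the following problem, which Holyer [13] proved NP-complete.

*Given*: A simple graph.

*Question*: Can its edge set be partitioned into triangles?

Number the edges $1,\dots,m$, and regard a triangle as a set of three edges. We may assume that $m\ge3$ and that every edge lies in a triangle. Two distinct triangles share at most one edge.

We start with a device for reaching large coefficients by short relations. For an integer $h$ with $|h|\ge2$, the *tree of $h$* has a root of value $h$. A node of value $y$ has two children, of values $\lfloor(1-y)/2\rfloor$ and $\lceil(1-y)/2\rceil$, except that children of value zero are omitted. Thus the values of any node and its children add up to 1.

**Lemma 5.1.** *The tree of $h$ has depth at most $\log_2|h|+4$, and at most two distinct values on each level. All its values lie in $[-|h|,|h|]$. If $h>0$, they lie in $[-h/2,h]$.*

**Proof.** A child $y'$ of $y$ satisfies $-y/2\le y'\le1-y/2$. Both intervals are closed under this relation. Also $|y'|-2\le(|y|-2)/2$, so after $\lceil\log_2|h|\rceil$ levels all values lie in $\{\pm1,\pm2\}$. At most three more levels follow, because $-2$ has children $1,2$; the value $2$ has the child $-1$; the value $-1$ has children $1,1$; and $1$ is a leaf. Finally, the children of two consecutive integers lie among two consecutive integers. □

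Let $Q$ be a positive integer, to be chosen below, and put $M=20mQ$ and $\ell=2\lceil\log_2(5M)\rceil+10$. For $2\le|h|\le5M$, list the values in the tree of $h$ as $f_1(h),\dots,f_\ell(h)$ by some fixed rule, repeating values if necessary.

Each edge $e$ will receive two numbers, $g_e$ and $p_e$. For a triangle $T$ put $g(T)=\sum_{e\in T}g_e$, and for a family $\mathcal K$ of triangles put $g(\mathcal K)=\sum_{T\in\mathcal K}g(T)$. We introduce *gates* of three types. Each has a linear form $\Phi$ in the $g_e$ and $p_e$:

- Type I, one for each triangle $T$: $\ \Phi=-g(T)$.
- Type II, one for each pair $e\in T$: $\ \Phi=p_{e-1}+p_e-g(T)$, with the first term omitted if $e=1$.
- Type III, one for each triangle $T$: $\ \Phi=p_m+g(T)$.

A gate has *parts* $h_1,\dots,h_q$, where $q$ is 5 minus the number of $p$-terms in $\Phi$. Thus $q\ge3$. The parts are integers satisfying

$$\Phi+h_1+\dots+h_q=1. \tag{4}$$

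To define all these numbers, write

$$g_e=2M+\xi,\qquad p_e=M+\xi,\qquad h_i=\pm M+\xi\quad(i<q).$$

Here each $g_e$, each $p_e$, and each such part of each gate has its own *parameter* $\xi\in\{0,\dots,Q-1\}$. The sign is minus for gates of type III and plus otherwise. The last part $h_q$ is determined by (4). It lies within $7Q$ of $2M$ for types I and II, and within $7Q$ of $-4M$ for type III.

Hence, for any choice of parameters, all parts satisfy $2\le|h|\le5M$, the parts of type I gates are positive, and $6M\le g(T)\le7M$.

A *short equation* is an equation in the parameters of the form

$$C+\sum_{i=1}^{d}f_{l_i}(h^{(i)})=\varepsilon,\qquad C=\sum_{e\in E}p_e+g(\mathcal A)-g(\mathcal R). \tag{5}$$

Here $\varepsilon\in\{0,1\}$, $0\le d\le5$, $1\le l_i\le\ell$, and each $h^{(i)}$ is a specified part of a specified gate, with repetitions allowed. The set $E$ has at most five edges, $\mathcal A$ has at most one triangle, and $\mathcal R$ has at most five triangles.

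Regard $C$ as a linear form in the $g_e$ and $p_e$. We call (5) *regular* if either $C=0$, or $C=\lambda\Phi$ for some $\lambda\ne0$ and some gate all of whose parts occur among the $h^{(i)}$.

**Lemma 5.2.** *In time polynomial in $m$ one can choose $Q$, bounded by a polynomial in $m$, and values of the parameters, so that every short equation that holds is regular.*

**Proof.** The quantities $C$ and $h^{(i)}$ are affine functions of the parameter vector. Denote their linear terms by $\bar C$ and $\bar h^{(i)}$.

Suppose that $\bar C=\sum_h\mu_h\bar h$, where $h$ runs over all parts and $\mu_h=0$ for those not occurring in (5). The parameter of a part $h_i$ with $i<q$ appears only in $h_i$ and in the last part of the same gate, with opposite signs. So $\mu$ is constant on the parts of each gate. Every gate has at least three parts and $d\le5$, so this constant is nonzero for at most one gate. By (4), the equation is regular.

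For an irregular equation there is consequently an integer vector $\delta$ with

$$\bar h^{(i)}(\delta)=0\quad(i=1,\dots,d),\qquad \bar C(\delta)\ne0.$$

These forms involve a bounded number of parameters and have bounded integer coefficients. Up to renaming the parameters there are only finitely many such systems, independently of the graph and of $Q$. We may thus take $\|\delta\|_1\le\kappa$ for an absolute constant $\kappa$.

Partition the box of parameter vectors into maximal arithmetic progressions with difference $\delta$. Along each progression all the $h^{(i)}$ are constant and $C$ is strictly monotone, so (5) holds at most once. A point starts a progression only if subtracting $\delta$ takes it out of the box. The proportion of such points is at most $\kappa/Q$. Hence uniformly random parameters satisfy a given irregular equation with probability at most $\kappa/Q$.

There are $m^{O(1)}\ell^5$ short equations, and $\ell=O(\log(mQ))$. For a suitable $Q=m^{O(1)}$, the expected number of irregular equations that hold is less than 1. We now apply the method of conditional expectations [1], fixing the parameters one at a time without increasing this expectation. Each equation involves a bounded number of parameters, so its conditional probability can be computed exactly by enumerating $Q^{O(1)}$ cases. When all parameters are fixed, no irregular equation holds. □

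Fix such a choice, and put $\Gamma=\sum_eg_e$. The knapsack has the following items.

- Three *unit items*, with $b_j=1$ and $w_j=5$.
- A *triangle item* for each triangle $T$, with $b_j=2g(T)$ and $w_j=0$.
- An *edge item* of value $p_e$ for each edge $e$.
- For each part $h$ of each gate, a separate copy of the tree of $h$. Each of its nodes is a *node item*, with the value of that node.

Edge items and node items are called *signed*. A signed item of value $y$ has $b_j=2|y|$. It has $w_j=2$ if $y>0$, and $w_j=-2$ if $y<0$. Let $N^-$ be the set of items of negative value, and set

$$b_0=2+2\Gamma+b(N^-),\qquad a_j=11b_j+w_j,\qquad a_0=11b_0+10+w(N^-).$$

The number of items and all the data are polynomial in $m$. Since $a_0=32+22\Gamma+a(N^-)$ and every edge lies in a triangle, we have $0<a_j\le a_0<a(N)$.

Consider a set $Y$ with $u$ unit items and with triangle items $\mathcal K$. Let $J$ be the set of signed items in $Y\triangle N^-$, and let $\operatorname{val}(J)$ be the sum of their values. Then

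$$b(Y)-b_0=u-2+2\bigl(\operatorname{val}(J)+g(\mathcal K)-\Gamma\bigr),$$

$$a(Y)-a_0=11\bigl(b(Y)-b_0\bigr)+5u+2|J|-10.$$

The second identity shows that (2) is valid. The first shows that $u$ is even in a tight set. Thus $Y$ is tight iff one of the following holds:

$$u=2,\qquad J=\emptyset,\qquad g(\mathcal K)=\Gamma; \tag{6}$$

$$u=0,\qquad |J|\le5,\qquad \operatorname{val}(J)+g(\mathcal K)-\Gamma=1. \tag{7}$$

**Lemma 5.3.** *This inequality is in* FS *iff the edges of the graph can be partitioned into triangles. In that case $S$ may be taken to be the set of unit items.*

**Proof.** Let $\mathcal K_0$ be a partition into triangles. Take the unit items as $S$, and let $D=N^-\cup\mathcal K_0$. Since $g(\mathcal K_0)=\Gamma$, condition (A) follows from (6). By the *roots* of a gate we mean the roots of the trees of its parts. We lift in the order below, using witnesses of the form $D\triangle X$.

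1. The node items, children before parents. The set $X$ consists of the node and its children.
2. The triangles $T\in\mathcal K_0$. The set $X$ consists of $T$ and the roots of its type I gate.
3. The edge items $e=1,\dots,m$. Let $T\in\mathcal K_0$ contain $e$. The set $X$ consists of $e$, of $e-1$ if $e>1$, of $T$, and of the roots of the type II gate of $(e,T)$.
4. The triangles $T\notin\mathcal K_0$. The set $X$ consists of $T$, the edge item $m$, and the roots of the type III gate of $T$.

Each of these witnesses satisfies (7), by the definition of the trees in step 1 and by (4) in the other steps. So (B) holds.

Conversely, let any scheme $(S,D,\pi)$ produce (2). The sets in (A) contain a unit item, so they satisfy (6). Hence the signed items in $D$ are exactly those of $N^-$, and the family $\mathcal K_0$ of triangles in $D$ has $g(\mathcal K_0)=\Gamma$. From

$$6M|\mathcal K_0|\le\Gamma<2Mm+mQ$$

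we get $3|\mathcal K_0|\le m$. It therefore suffices to show that $\mathcal K_0$ covers every edge.

Suppose not, and let $e^*$ be the first uncovered edge. Call the edge items $e\ge e^*$ and the triangles outside $\mathcal K_0$ *locked*. No locked item is in $S\cup D$. Let $j$ be the first locked item in $\pi$, and let $Y$ be its witness. Then $j$ is the only locked item in $Y$.

Let $\mathcal K$ and $J$ be defined from $Y$ as above. Let $E$ be the set of edge items in $Y$, and put $\mathcal A=\mathcal K\setminus\mathcal K_0$ and $\mathcal R=\mathcal K_0\setminus\mathcal K$. Substituting $\Gamma=g(\mathcal K_0)$ in (6) or (7) gives a true equation of the form (5), with one term $f_{l_i}(h^{(i)})$ for each node item in $J$. We have $|E|+d\le5$ and $|\mathcal A|\le1$. Moreover,

$$6M|\mathcal R|\le g(\mathcal R)\le5\cdot5M+7M,$$

so $|\mathcal R|\le5$. The equation is thus short, and by Lemma 5.2 it is regular. There are two cases.

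*Case 1: $j$ is an edge item $e$.* Then $\mathcal A=\emptyset$, and $e$ is the largest element of $E$. The coefficient of $p_e$ in $C$ is 1, so $C=\Phi$ for some gate. This gate is not of type I, since $C$ has a $p$-term. It is not of type III, since no $g$-term of $C$ has a positive coefficient. It is therefore the type II gate of $(e,T)$ for some triangle $T$ containing $e$.

Either $e=1$, or $e-1$ belongs to $E$ and is not locked. In both cases $e=e^*$. Comparing the $g$-terms gives $\mathcal R=\{T\}$. So $T\in\mathcal K_0$ covers $e^*$, a contradiction.

*Case 2: $j$ is a triangle item $T'$.* Then $\mathcal A=\{T'\}$ and $T'\notin\mathcal R$. The form $C$ is not zero, since that would force $\mathcal R=\{T'\}$. The edge item $m$ is locked, so $p_m$ does not occur in $C$. Thus $C=\lambda\Phi$ for a gate of type I or II, with triangle $T$ say. As linear forms,

$$g(\mathcal R)=g(T')+\lambda g(T). \tag{8}$$

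Every triangle in $\mathcal R$ is contained in $T\cup T'$. It therefore shares two edges with $T$ or with $T'$, and so equals one of them. Hence $\mathcal R\subseteq\{T\}$. If $T\ne T'$, an edge of $T'\setminus T$ appears on the right of (8) but not on the left. It follows that $T=T'$, $\mathcal R=\emptyset$ and $\lambda=-1$.

No $p$-term of $C$ is negative, so the gate is of type I and $C=g(T)$. By regularity, all its five parts $h_1,\dots,h_5$ occur in (5). Thus $J$ consists of one node from each of their trees, and $Y$ satisfies (7). These parts are positive, so Lemma 5.1 and (4) give

$$1-g(T)=\operatorname{val}(J)\ge-\tfrac12(h_1+\dots+h_5)=-\tfrac12\bigl(1+g(T)\bigr).$$

This means that $g(T)\le3$, contradicting $g(T)\ge6M$. □

**Theorem 5.4.** *Problem $R4$ is strongly* NP*-hard, and it is strongly* NP*-complete when $b_0$ is written in unary. This holds even if* (2) *is known to be a facet, and even if the cover $S$ is prescribed.*

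**Proof.** Membership in NP is Corollary 3.3. Lemmas 5.2 and 5.3 give a polynomial reduction whose data are polynomial in $m\le n$. The two restrictions are handled as in the proof of Theorem 4.3. □

Some authors require in addition that $S\cup D$ be a minimal cover of (1) itself. Theorems 4.3 and 5.4 hold under this convention too. The requirement is easily checked for a guessed scheme. In the affirmative instances of both reductions the items of $S$ are the lightest in the knapsack, so (A) makes $S\cup D$ a minimal cover.
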